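# Suboptimal Model Predictive Control without a Computation Governor: Vanishing Constraint Tightening, Boundary References, and Applications to ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the constraint tightening that protects suboptimal Model Predictive Control (MPC) from optimizer errors can also take the place of a reference governor. For linear-quadratic MPC without a terminal constraint, we show that a geometrically vanishing tightening gives recursive feasibility and exponential convergence to every admissible constant reference, including references on the constraint boundary. One horizon, logarithmic in the initial tightening, serves all references, and a fixed number of iterations of the Alternating Direction Method of Multipliers (ADMM) per time instant suffices. Without tightening, exactly solved MPC can fail at every horizon when the reference is on the boundary. For a reference with margin $\delta$, its worst-case required horizon has order $\ln(1/\delta)$, whereas the usual estimate has order $\delta^{-2}$.

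**Keywords:** Model Predictive Control, Constraint Tightening, Suboptimality, Reference Governor, ADMM

## 1 Introduction

When MPC is implemented with an optimizer that stops early, the constraints are commonly tightened so that the inexact input remains safe. The tightening is usually regarded as a price paid for inexactness.

Van Leeuwen and Kolmanovsky [1] study such a scheme for linear-quadratic MPC without a terminal constraint. It has two adjustable quantities. One is a scalar tightening $\Sigma_t$, which also sets the optimizer tolerance and is updated as in Yang et al. [2]. The other is the reference, which a Computation Governor (CG) advances in steps small enough to keep the state in the region of attraction (ROA) estimate of Limon et al. [3]. That estimate collapses as the margin $\delta$ between the reference and the constraint boundary tends to zero. References are therefore kept away from the boundary (Assumption 5 of [1]), and certifying a step of fixed size generally takes a horizon of order $\delta^{-2}$.

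We ask whether the tightening alone can bring the state to the desired reference. It can, even when $\delta=0$, where the untightened controller may fail although it is solved exactly.

Other analyses of MPC without terminal constraints [4–7] rest on a cost bound or decrease condition in a neighborhood of the target. In particular, Boccia et al. [4] show for an interior target that long horizons cover any compact subset of the interior of the viability kernel. Such local conditions can fail at a boundary reference, where every neighborhood may contain states from which constraint violation is unavoidable. Constraints active at steady state have been treated by modifying or approximating the infinite-horizon problem [8, 9]. Here the finite-horizon problem of [1] is unchanged.

Several ingredients are borrowed. Adapting the tightening so that a shifted solution remains strictly feasible appears in [10, 11], and [12] uses adaptive tightening without a terminal constraint for an interior target. Convex combinations of trajectories are used in [4]. The feasibility part of Lemma 1 is related to the exponential convergence of finite-horizon feasible sets [13]. Proposition 2 is an exponential turnpike estimate (cf. [14]) whose constants do not depend on the margin.

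The contributions are (i) recursive feasibility and exponential convergence without a governor, a reference margin, or Lipschitz constants of the solution map, (ii) a bound on the ADMM iterations that is uniform in time and in the reference, (iii) a horizon bound of order $\ln(1/\delta)$ for untightened MPC, and (iv) matching lower bounds on the horizon.

Sections 2 and 3 set up the notation and the problem. Sections 4 and 5 describe the controller and the optimizer. Section 6 proves (i)–(iii), and Section 7 proves (iv) by an example.

## 2 Notation

We write $\|x\|_P^2=x^TPx$, and $\|\cdot\|$ is the Euclidean norm. A state-input pair $\chi=(x,u)$ has norm $|\chi|=(\|x\|_Q^2+\|u\|_R^2)^{1/2}$. A tilde denotes deviation from the reference equilibrium, and $\Pi$ denotes Euclidean projection.

A *plant constant* depends only on the matrices $A,B,Q,R$ and the constraint data introduced below. In particular, it does not depend on the horizon or the reference. The symbol $O(Y)$ denotes a quantity bounded by a plant constant times $Y$.

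## 3 MPC Tracking Problem

The system is
$$x_{t+1}=Ax_t+Bu_t, \tag{1}$$
with constraint sets $\mathcal X=\{x\mid \acute b_x\le Cx\le\grave b_x\}$ and $\mathcal U=\{u\mid \acute b_u\le Du\le\grave b_u\}$. A *trajectory* is a sequence of pairs $\chi_k=(x_k,u_k)$ obeying (1).

**Assumption 1.** The sets $\mathcal X,\mathcal U$ are compact, with $\acute b_x<0<\grave b_x$ and $\acute b_u<0<\grave b_u$.

**Assumption 2.** System (1) is stabilizable, $Q,R\succ0$, and $P\succ0$ solves the associated algebraic Riccati equation.

With $\bar R=R+B^TPB$ and $K=\bar R^{-1}B^TPA$, the Riccati equation gives
$$|(x,u)|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_{\bar R}^2. \tag{2}$$
Hence $|(x,-Kx)|\le\|x\|_P$, and $\|(A-BK)x\|_P\le a\|x\|_P$ for some $a\in[0,1)$. Fix $h\ge1$ such that $\|x\|_P$ and $\|Ax+Bu\|_P$ are both at most $h|(x,u)|$. Let $r$ be the maximum of $|\chi|$ on $\mathcal X\times\mathcal U$.

### 3.1 Tightened Constraints

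Let $g(x,u)$ be the largest entry of the vectors
$$Du-\grave b_u,\qquad \acute b_u-Du,\qquad C(Ax+Bu)-\grave b_x,\qquad \acute b_x-C(Ax+Bu).$$
The function $g$ is convex and has a Lipschitz constant $L$ with respect to $|\cdot|$. Set $b=-g(0)>0$. Since $g(0,u)\ge0$ on the boundary of $\mathcal U$, we have $b\le Lr$.

A reference $v$ specifies an equilibrium $\chi_v=(x_v,u_v)$ of (1). Its *margin* is $\delta=-g(\chi_v)$, and it is *admissible* if $\delta\ge0$. All references below are admissible.

For $\Sigma\in\mathbb R$, the tightened problem of [1] is
$$\mathcal P^\Sigma(x):\qquad \min\ \|\tilde x_N\|_P^2+\sum_{k=0}^{N-1}|\tilde\chi_k|^2\quad\text{s.t.}\quad g(\chi_k)\le-\Sigma,\quad 0\le k<N, \tag{3}$$
over trajectories with $x_0=x$. Its value is $V^\Sigma(x)$, equal to $+\infty$ if it is infeasible, and its first optimal input is $u^{*\Sigma}(x)$. Let $\Psi(\Sigma)$ be the set of $x\in\mathcal X$ for which it is feasible. By compactness,
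$$V^\Sigma(x)\le8h^2r^2N\qquad\text{for }\Sigma\ge0,\ x\in\Psi(\Sigma). \tag{4}$$

The value is convex and nondecreasing in $\Sigma$. Thus, if $s>0$, $s'\ge0$ and $V^{\Sigma+s}(x)<\infty$, then
$$V^\Sigma(x)\le V^{\Sigma-s'}(x)+\frac{s'}{s}\left(V^{\Sigma+s}(x)-V^\Sigma(x)\right). \tag{5}$$

### 3.2 Suboptimality

Fix $\tau\in(0,1/4]$ and write $s_t=\tau\Sigma_t/3$. The optimizer may return any input satisfying
$$L\,\|u_t-u^{*\Sigma_t}(x_t)\|_{\bar R}\le s_t. \tag{6}$$
This is the accuracy requirement $\|u_t-u^{*\Sigma_t}\|\le\Sigma_t$ of [1], up to the choice of norm and a fixed factor proportional to $\tau$.

## 4 Vanishing Tightening

The desired reference is applied in full from the start, which corresponds to $\kappa_t=1$ in the CG.

> **Algorithm 1** (at time $t\ge0$, given $x_t$, $\Sigma_t$ and $v$)
>
> 1. Solve $\mathcal P^{\Sigma_t}(x_t)$ to the accuracy (6).
> 2. Apply $u_t$ to (1).
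> 3. Choose any $\Sigma_{t+1}\in[(1-2\tau)\Sigma_t,\ (1-\tau)\Sigma_t]$.

Each step releases at least $3s_t$ of tightening. One third absorbs the optimizer error. Another third compensates for the missing terminal constraint. The last third keeps the next problem strictly feasible.

## 5 ADMM Algorithm

As in [1], let $y$ stack the inputs $u_k$ and the constrained quantities $Du_k$ and $Cx_{k+1}$. Let $f(y)$ be the cost in (3) when $y$ is consistent with (1) and the initial state, and $+\infty$ otherwise. Let $\mathcal Z^\Sigma$ be the set of $y$ whose constrained entries obey the tightened bounds. For any $\rho>0$, the iteration is
$$
\begin{aligned}
y_{j+1}&=\arg\min_y\ f(y)+\tfrac\rho2\|y-z_j+\mu_j/\rho\|^2,\\
z_{j+1}&=\Pi_{\mathcal Z^\Sigma}(y_{j+1}+\mu_j/\rho),\\
\mu_{j+1}&=\mu_j+\rho(y_{j+1}-z_{j+1}).
\end{aligned}\tag{7}
$$
The pair $(z_0,\mu_0)$ is zero at $t=0$. Afterwards it is the final pair from the previous time instant.

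Let $y_v$ represent the constant trajectory $\chi_v$. There is $\alpha>0$, independent of $x$ and $v$, such that $f$ is $\alpha$-strongly convex and $f(y)\ge\alpha\|y-y_v\|^2$. We need only the following standard estimates, which involve no linear convergence rate.

**Proposition 1.** *Let $(y^*,\mu^*)$ be a primal-dual solution. Put $\Lambda=\|z_0-y^*\|+2\|\mu_0-\mu^*\|/\rho$ and $\varepsilon_j=\Lambda/\sqrt{j-1}$. For $j\ge2$,*
$$\|y_j-z_j\|\le\varepsilon_j,\qquad \alpha\|y_j-y^*\|^2\le3\rho\Lambda\varepsilon_j.$$
*If $y^\circ\in\mathcal Z^{\Sigma+s}$ with $s>0$, then $\|\mu^*\|\le f(y^\circ)/s$. If also $\varepsilon_j\le s/2$, then $\|\mu_j\|\le2f(y^\circ)/s+\rho\|y_j-y^\circ\|$.*

*Proof.* For $j\ge1$, the points $w_j=z_j+\mu_j/\rho$ satisfy $z_j=\Pi w_j$ and are iterates of the firmly nonexpansive Douglas–Rachford map [15]. This map fixes $w^*=y^*+\mu^*/\rho$, and nonexpansiveness of the $y$-update gives $\|w_1-w^*\|\le\Lambda$. Hence $\|w_j-w^*\|\le\Lambda$ and $\|w_j-w_{j-1}\|\le\varepsilon_j$. Since $\Pi$ and $I-\Pi$ are nonexpansive, the same bounds hold for $z_j$ and $\mu_j/\rho$. This gives the first inequality.

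The vector $\mu_j$ is normal to $\mathcal Z^\Sigma$ at $z_j$, and $-\mu_j-\rho(z_j-z_{j-1})\in\partial f(y_j)$. Strong convexity and monotonicity of the normal cone give
$$\alpha\|y_j-y^*\|^2\le\varepsilon_j\|\mu_j-\mu^*\|+\rho\varepsilon_j\|y_j-y^*\|\le3\rho\Lambda\varepsilon_j.$$
Finally, $\mathcal Z^\Sigma$ contains the ball of radius $s$ about $y^\circ$, and $f\ge0$. Therefore
$$s\|\mu_j\|\le\mu_j^T(z_j-y^\circ)\le\varepsilon_j\|\mu_j\|+f(y^\circ)+\rho\varepsilon_j\|y_j-y^\circ\|.$$
The same argument with zero residuals bounds $\mu^*$. ∎

## 6 Recursive Feasibility and Stability

Assumptions 1 and 2 hold throughout.

### 6.1 Constant Reference

#### 6.1.1 Open-Loop Estimates

Define the plant constants
$$\epsilon=\frac{1-a}{1+10hrL/b},\qquad \gamma=\frac1{1+\epsilon}.$$
For a trajectory $\chi_0,\chi_1,\dots$, write
$$l_k=|\tilde\chi_k|^2,\qquad S_m=\sum_{k<m}\gamma^{m-k}l_k.$$

The first lemma replaces the terminal set. It extends a short feasible trajectory to the full horizon at an exponentially small loss of tightening.

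**Lemma 1.** *There is a plant constant $c\ge1$ with the following property. Let $1\le m\le N$ and $0\le\Sigma\le b/2$. Let $\chi_0,\dots,\chi_{m-1}$ be a trajectory with $x_0\in\mathcal X$ and $g(\chi_k)\le-\Sigma$. If $s\ge c\gamma^m(\Sigma+\max_k|\tilde\chi_k|)$, then*
$$V^{\Sigma-s}(x_0)\le\sum_{k<m}l_k+cS_m+cN\Sigma^2.$$

The second lemma converts a decreasing tightening into a constant one. The loss depends on the decrease per step and not on the total decrease.

**Lemma 2.** *There is a plant constant $c_0$ with the following property. Let $\chi_0,\dots,\chi_{m-1}$ be a trajectory with $x_0\in\mathcal X$ and $g(\chi_k)\le-\sigma_k$, where $0\le\sigma_k\le b/2$ and $0\le\sigma_k-\sigma_{k+1}\le s$ for some $s\ge0$. Then there is a trajectory $\chi'$ from $x_0$ with*
$$g(\chi'_k)\le-\sigma_0+c_0s,\qquad|\chi'_k-\chi_k|\le c_0(\sigma_0+s),\qquad 0\le k<m.$$

Both lemmas are proved in Appendix A.

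Let $\lambda=1-(1-\gamma)/(1+c)$, so that $\gamma<\lambda<1$. Suppose nonnegative numbers satisfy $T'\le T-l+\varepsilon$, $T\le cS+\varepsilon$ and $S'=\gamma(S+l)$. Then
$$T'+S'\le\lambda(T+S)+2\varepsilon. \tag{8}$$
Indeed, $T'+S'\le T+S-(1-\gamma)S+\varepsilon$, while $(1+c)S\ge T+S-\varepsilon$.

**Proposition 2.** *Let $x\in\mathcal X$, $0\le\Sigma\le b/2$, $s>0$, and $\max(V^{\Sigma+s}(x),\Sigma^2)\le\bar V<\infty$. The solution of $\mathcal P^\Sigma(x)$ satisfies*
$$\|\tilde x_N\|_P^2+S_N=O\!\left(\lambda^N\bar V\big(1+\sqrt{\bar V}/s\big)+N\Sigma^2\right).$$

*Proof.* Let $T_m=V^\Sigma(x)-\sum_{k<m}l_k$, so that $T_N=\|\tilde x_N\|_P^2$. Apply Lemma 1 to the first $m$ stages with loss $s'=2c\gamma^m\sqrt{\bar V}$, and then use (5). This gives
$$T_m\le cS_m+cN\Sigma^2+2c\gamma^m\bar V^{3/2}/s.$$
Also $T_{m+1}=T_m-l_m$ and $T_1+S_1\le\bar V$. Iterate (8) for $m=1,\dots,N-1$ and sum the geometric series, using $\gamma<\lambda$. ∎

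#### 6.1.2 Recursive Feasibility and Exponential Convergence

**Theorem 1.** *There are plant constants $\tau_*,c_*>0$ with the following property. Let $v$ be admissible, $0<\tau\le\tau_*$, $0<\Sigma_0\le b/2$, and $x_0\in\Psi(2\Sigma_0)$. Suppose some $\Theta$ satisfies*
$$\Theta\ge\max\left\{N,\ \frac1\tau,\ \frac{\sqrt{V^{2\Sigma_0}(x_0)}}{\Sigma_0}\right\},\qquad N\ge c_*\ln\Theta. \tag{9}$$
*Then Algorithm 1 is recursively feasible and, for all $t\ge0$,*
$$g(x_t,u_t)\le-\Sigma_{t+1},\qquad V^{\Sigma_t+s_t}(x_t)\le\Theta^4\Sigma_t^2. \tag{10}$$
*In particular, the constraints hold at all times and $\|x_t-x_v\|_Q\le\Theta^2\Sigma_0(1-\tau)^t$.*

Near the boundary the current stage cost may be a very small fraction of the value, so a one-step decrease is not enough. The proof instead uses the closed-loop trajectory itself to build a candidate for an earlier problem.

*Proof.* Set $\nu=6c_0+7$ and $\lambda_1=\max\{\lambda,\nu/(1+\nu)\}$. Let $M$ be the least integer with $\lambda_1^M\le\Theta^{-4}$. Put $c_1=1+4/\ln(1/\lambda_1)$, and take
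$$c_*=3c_1,\qquad \tau_*\le\min\{1/(48c_1),\,3/\nu\}.$$
Then $M\le c_1\ln\Theta$, so $3M\le N$ and $(1-2\tau)^{3M}\ge e^{-12\tau M}\ge\Theta^{-1/4}$. Since $\Theta\ge1/\tau_*$, we may reduce $\tau_*$ to make $\Theta$ exceed any given plant constant. We do so finitely many times, writing "for large $\Theta$".

Along the closed loop define
$$V_t=V^{\Sigma_t}(x_t),\qquad W_t=V^{\Sigma_t+s_t}(x_t),\qquad G_t=W_t-V_t\ge0.$$
The symbols $\chi_t,l_t,S_t$ refer to the closed-loop trajectory. By (9), $W_0\le\Theta^2\Sigma_0^2$. From this inequality and $x_0\in\mathcal X$ we will show
$$W_t\le2\Theta^2\Sigma_0^2\ \text{ and }\ g(\chi_t)\le-\Sigma_{t+1}\quad(0\le t<3M),\qquad W_{3M}\le\Theta^2\Sigma_{3M}^2. \tag{11}$$
The argument then restarts at time $3M$. Within a block, $2\Theta^2\Sigma_0^2\le2\Theta^{5/2}\Sigma_t^2$, so (10) follows.

Let $E=\Theta\Sigma_0^2$. For $t\le3M$ we have $N\Sigma_t^2\le E$ and $s_t\ge\Theta^{-5/4}\Sigma_0/3$. Every use of Lemma 1 below has $m\ge M$, $\Sigma\le\Sigma_0$ and $\max_k|\tilde\chi_k|=O(\Theta\Sigma_0)$. The required loss is then $O(\Theta^{-3}\Sigma_0)$, so for large $\Theta$ the lemma applies with $s=s_t$.

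*Step 1: one time step.* Suppose $t<3M$, $x_t\in\mathcal X$ and $W_t\le2\Theta E$. Let $\chi^*$ solve $\mathcal P^{\Sigma_t}(x_t)$. Proposition 2 gives
$$S_N^*=O(\Theta^{-4}\cdot\Theta E\cdot\Theta^{9/4}+E)=O(E).$$

Let $\zeta$ be the trajectory that starts at the zero state, has first input $u_t-u^{*\Sigma_t}(x_t)$, and then follows $u=-Kx$. By (2) and (6), $\sum_k|\zeta_k|^2\le(s_t/L)^2$. The trajectory $\chi^\circ=\chi^*+\zeta$ begins with the applied pair $\chi_t$ and satisfies
$$g(\chi_k^\circ)\le-(\Sigma_t-s_t),\qquad \sum_{k<N}l_k^\circ\le\left(\sqrt{V_t}+s_t/L\right)^2\le V_t+O(E),\qquad S_N^\circ=O(E).$$
In particular, $g(\chi_t)\le-\Sigma_{t+1}$, $x_{t+1}\in\mathcal X$ and $l_t=O(\Theta E)$.

Apply Lemma 1 to $\chi_1^\circ,\dots,\chi_{N-1}^\circ$. Since $\Sigma_{t+1}+s_{t+1}\le\Sigma_t-2s_t$, we obtain
$$V_{t+1}+G_{t+1}=W_{t+1}\le V_t-l_t+O(E). \tag{12}$$
By induction, $W_t\le\Theta E+O(ME)\le2\Theta E$ for all $t\le3M$ and large $\Theta$. This proves the first two claims in (11).

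*Step 2: the closed loop as a candidate.* Let $1\le t\le M$ and $2M\le n\le3M$. Apply Lemma 2 to $\chi_t,\dots,\chi_{n-1}$ with $\sigma_k=\Sigma_{t+k+1}$ and $s=6s_t$. Since $\Sigma_{t+1}\ge\Sigma_t-6s_t$, the resulting trajectory satisfies
$$g(\chi_k')\le-\big(\Sigma_t-(\nu-1)s_t\big)\le0,\qquad l_k'\le\big(\sqrt{l_{t+k}}+O(\Sigma_0)\big)^2\le l_{t+k}+O(E).$$
Lemma 1 now bounds $V^{\Sigma_t-\nu s_t}(x_t)$, and (5) gives
$$V_t\le\sum_{j=t}^{n-1}l_j+cS_n+\nu G_t+O(ME).$$
On the other hand, summing (12) gives
$$V_n+\sum_{j=t+1}^{n}G_j+\sum_{j=t}^{n-1}l_j\le V_t+O(ME).$$
Combining the two and dropping nonnegative terms,
$$W_n+\sum_{j=t+1}^{M}G_j\le cS_n+\nu G_t+O(ME). \tag{13}$$

*Step 3: choice of $t$.* Let $\Gamma_t=E+\sum_{j=t+1}^MG_j$. Then $\Gamma_M=E$, and (12) gives $\Gamma_0\le3\Theta E$ for large $\Theta$. If $\nu G_t>\Gamma_t$ held for all $1\le t\le M$, we would have
$$\Gamma_0>(1+1/\nu)^ME\ge\Theta^4E,$$
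a contradiction. So $\nu G_t\le\Gamma_t$ for some $t$. With this choice, (13) becomes
$$W_n\le cS_n+O(ME),\qquad 2M\le n\le3M. \tag{14}$$

*Step 4: contraction.* By (12), $W_{n+1}\le W_n-l_n+O(E)$. Together with (14), this allows (8) to be iterated from $n=2M$ to $n=3M-1$. Since $W_{2M}+S_{2M}=O(\Theta E)$,
$$W_{3M}\le\lambda^MO(\Theta E)+O(ME)=O(E\ln\Theta).$$
For large $\Theta$ this is at most $\Theta^{1/2}E=\Theta^{3/2}\Sigma_0^2\le\Theta^2\Sigma_{3M}^2$, which completes (11). ∎

**Corollary 1.** *Let $0<\tau\le\tau_*$ and $0<\Sigma_0\le b/2$. There is*
$$N_0=O\big(\ln(1/\tau+1/\Sigma_0)\big)$$
*such that, for every $N\ge N_0$, Theorem 1 applies with $\Theta=N(1/\tau+3hr/\Sigma_0)$ to all admissible $v$ and all $x_0\in\Psi(2\Sigma_0)$. Its conclusions also hold for the update of [1, 2],*
$$\Sigma_{t+1}=\pi_1\Sigma_t+\pi_2\|x_{t+1}-x_t\|, \tag{15}$$
*when $\pi_1=1-2\tau$ and $0\le\pi_2\le c_2\tau/\Theta^2$, where $c_2>0$ is a plant constant.*

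*Proof.* The first statement follows from (4) and (9). For the second, take the minimum of (15) and $(1-\tau)\Sigma_t$. This is an instance of Algorithm 1, so (6) and (10) give
$$\|x_{t+1}-x_t\|=\|(A-I)\tilde x_t+B\tilde u_t\|=O(\Theta^2\Sigma_t).$$
For small $c_2$, the minimum is therefore always attained by (15). ∎

**Remark 1.** Scaling a feasible trajectory by $1-2\Sigma_0/b$ gives $g\le-2\Sigma_0$. Thus the ROA in Corollary 1 contains the maximal controlled invariant set scaled by this factor, for every admissible reference.

**Remark 2.** If $\delta=0$, then (10) implies $|\tilde\chi_t|\ge\Sigma_{t+1}/L$. The tracking error $|\tilde\chi_t|$ is then bounded above and below by multiples of $\Sigma_t$.

#### 6.1.3 A Fixed Number of ADMM Iterations

The tolerance (6) tends to zero, but so does the distance from the warm start to the solution.

**Theorem 2.** *Fix $\rho>0$ and $\tau,\Sigma_0,N$ as in Corollary 1. There is an integer $\hat j$ such that $\hat j$ iterations of (7) per time instant achieve (6), with $u_t$ read from $y_{\hat j}$. The same $\hat j$ works for all $t$, all admissible $v$ and all $x_0\in\Psi(2\Sigma_0)$.*

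*Proof.* The constants $C_i$ below depend only on the plant data and $\rho,\tau,\Sigma_0,N$. Suppose (6) has held before time $t$ and the warm start satisfies
$$\|z_0-y_v\|+\|\mu_0\|\le C_1\Sigma_t. \tag{16}$$
Apply Theorem 1 to the run that continues from time $t$ with exact inputs. It gives $y^\circ\in\mathcal Z^{\Sigma_t+s_t}$ with $f(y^\circ)\le\Theta^4\Sigma_t^2$. Hence $\|y^\circ-y_v\|$, $\|y^*-y_v\|$ and, by Proposition 1, $\|\mu^*\|$ are at most $C_0\Sigma_t$, with $C_0$ independent of $C_1$.

It follows that $\Lambda\le(1+2/\rho)(C_0+C_1)\Sigma_t$. By Proposition 1, some $\hat j$ determined by these constants ensures (6), $\varepsilon_{\hat j}\le s_t/2$ and $\|y_{\hat j}-y^*\|\le\Sigma_t$. The factor $\Sigma_t$ cancels from all three requirements.

The last bound of Proposition 1 then gives
$$\|z_{\hat j}-y_v\|+\|\mu_{\hat j}\|\le C_2\Sigma_t\le2C_2\Sigma_{t+1},$$
where $C_2$ does not depend on $C_1$. Choosing $C_1\ge\max\{2C_2,\ \max_v\|y_v\|/\Sigma_0\}$ makes (16) hold at $t=0$ and closes the induction. ∎

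#### 6.1.4 Interior References without Tightening

**Theorem 3.** *There is a plant constant $c_3$ with the following property. Let $v$ have margin $\delta>0$, and let $x_0\in\Psi(\sigma)$ with $\sigma>0$. If*
$$N\ge c_3\ln(2+1/\sigma+1/\delta),$$
*then exactly solved MPC with $\Sigma_t\equiv0$ is recursively feasible and converges exponentially to $x_v$.*

*Proof.* By (4) and Proposition 2, the solution of $\mathcal P^0(x_0)$ satisfies
$$\|\tilde x_N\|_P^2=O\big(\lambda^NN^{3/2}(1+1/\sigma)\big).$$
For large $c_3$ this is at most $(\delta/L)^2$. Continue the solution with $\tilde u=-K\tilde x$. Every added pair has $|\tilde\chi_k|\le\delta/L$ and is therefore feasible.

The rest is the argument of [16]. By (2), lengthening the horizon cannot decrease the cost of a trajectory, and it leaves the cost of this continuation unchanged. The continued trajectory is thus optimal for every horizon $N+t$. By the principle of optimality and uniqueness, its stages $t,\dots,t+N-1$ solve $\mathcal P^0(x_t)$. The closed loop therefore follows it. ∎

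### 6.2 Varying References

The set $\Psi(2\Sigma_0)$ does not depend on $v$, and membership can be tested by the linear program in step i of the Online Procedure of [1]. Whenever $x_t\in\Psi(2\Sigma_0)$, Corollary 1 permits a jump to any admissible reference, with the tightening reset to $\Sigma_0$.

If the current reference has margin $\delta>2\Sigma_0$, this test succeeds after finitely many steps. Indeed, $\tilde u=-K\tilde x$ is feasible for $\mathcal P^{2\Sigma_0}(x_t)$ once $L\|\tilde x_t\|_P\le\delta-2\Sigma_0$. We make no claim about departing from a reference with smaller margin, where a governor may still be needed.

## 7 Example

This example shows that the tightening cannot be omitted and that the horizon bounds have the right order. Let $x=(\xi,\phi)$ and
$$A=\begin{bmatrix}2&0\\5&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad Q=I,\qquad R=1,$$
with constraints $|\xi|\le2$, $|\phi|\le10$ and $-1\le u\le2$. The equilibria are $x_v=(v,4v)$, $u_v=-v$, and $v=1-\delta$ has margin $\delta$ for $0\le\delta\le1$.

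Since the second column of $A$ is zero, $P=\mathrm{diag}(p,1)$. Taking $x=(1,0)$ and $u=-2$ in (2) gives $p\le14$.

**Theorem 4.** *Let $N\ge1$, $x_0\in\mathcal X$ and $\xi_0=1-d$ with $0<d\le1$. Suppose $v=1-\delta$ and*
$$0\le\delta,\ \Sigma\le4^{-N-2}d.$$
*Then $\mathcal P^\Sigma(x_0)$ is feasible, but after its first optimal input is applied, no input sequence satisfies the constraints for all time.*

*Proof.* Put $\varepsilon=4^{-N-2}d\le1/64$, and parameterize the first input by $\xi_1=1+e$. The cost of a trajectory is
$$\|\tilde x_0\|^2+F(e)+\sum_{k=1}^{N-1}\big(\tilde\xi_k^2+\tilde u_k^2+\tilde\phi_{k+1}^2\big)+p\tilde\xi_N^2, \tag{17}$$
where
$$F(e)=\tilde u_0^2+\tilde\phi_1^2=(e+2d-\delta)^2+(e-3d+4\delta)^2=F(0)-2(d-3\delta)e+2e^2.$$
Every trajectory with $e\le0$ therefore costs at least $\|\tilde x_0\|^2+F(0)$.

Now take $e=\varepsilon$ and $u_k=-1+\varepsilon$ for $k\ge1$. Then $u_0=-1+2d+\varepsilon$, $\phi_1=4-3d+\varepsilon$, and for $k\ge1$,
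$$\xi_k=1+(2^k-1)\varepsilon,\qquad 0\le\tilde\xi_k\le2^k\varepsilon,\qquad 0\le\tilde u_k\le\varepsilon,\qquad 0\le\tilde\phi_{k+1}\le5.5\cdot2^k\varepsilon.$$
Since $2^N\varepsilon\le1/32$, this trajectory is feasible for $\mathcal P^\Sigma(x_0)$. The last two terms of (17) total at most $(10.5+14)4^N\varepsilon^2$. Its cost minus $\|\tilde x_0\|^2+F(0)$ is thus at most
$$-2d\varepsilon+8\varepsilon^2+25\cdot4^N\varepsilon^2\le d\varepsilon\left(-2+\tfrac{27}{16}\right)<0.$$

Hence the optimal solution has $\xi_1>1$. Every input $u_t\ge-1$ gives $\xi_{t+1}-1\ge2(\xi_t-1)$, so the state eventually leaves $\mathcal X$. ∎

Consider the step from rest at the origin, where $d=1$ and $x_0\in\Psi(1)$.

- For the boundary reference $v=1$, exact untightened MPC fails at every horizon. Algorithm 1 converges for all $N\ge N_0$, with a fixed number of ADMM iterations.
- For $v=1$, the conclusion of Theorem 1 requires $N>\log_4(1/\Sigma_0)-2$. The dependence on $\Sigma_0$ in Corollary 1 is therefore optimal up to a constant factor.
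- For $v=1-\delta$, untightened MPC requires $N>\log_4(1/\delta)-2$, matching Theorem 3. The ROA estimate used in [1] is a sublevel set of $V^0$ at level $O(N\delta^2)$, so it contains the origin only when $N$ is at least of order $\delta^{-2}$.

## 8 Conclusion

A vanishing constraint tightening gives linear-quadratic MPC without a terminal constraint a guarantee that exact optimization does not. With one fixed horizon and a fixed number of ADMM iterations, the closed loop converges exponentially to any admissible reference, including one on the constraint boundary, without modifying that reference. The required horizon has optimal logarithmic order in the initial tightening, although the constants in the proofs are conservative. Sharper constants, and reference changes made while the state is very close to the boundary, remain open.

## Appendix A: Proofs of Lemmas 1 and 2

Both proofs construct pairs $\bar\chi_k=(\bar x_k,\bar u_k)$ that nearly obey (1), and then repair them. Define
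$$d_k=A\bar x_k+B\bar u_k-\bar x_{k+1},\qquad e_0=x_0-\bar x_0,\qquad e_{k+1}=(A-BK)e_k+d_k.$$
Then $\chi_k'=\bar\chi_k+(e_k,-Ke_k)$ is a trajectory from $x_0$, and
$$|\chi_k'-\bar\chi_k|\le\|e_k\|_P,\qquad\|e_{k+1}\|_P\le a\|e_k\|_P+\|d_k\|_P. \tag{A1}$$
In both lemmas the given pairs lie in $\mathcal X\times\mathcal U$, so $|\chi_k|\le r$ and $|\tilde\chi_k|\le2r$.

*Proof of Lemma 1.* We blend the trajectory into equilibria whose margin is proportional to an envelope of the tracking error. For $k\ge0$ let
$$\omega_k=\min\{1,\gamma^{m-k}\},\qquad \theta_k=\max\left\{\frac{2\Sigma}{b},\ \max_{0\le j<m}\gamma^{|k-j|}\frac{|\tilde\chi_j|}{2r}\right\},\qquad q_k=\omega_k\theta_k.$$
These numbers lie in $[0,1]$, and $|\tilde\chi_k|\le2r\theta_k$ for $k<m$. They vary slowly:
$$0\le\omega_{k+1}-\omega_k\le\epsilon\omega_k,\qquad \gamma q_k\le q_{k+1}\le\gamma^{-2}q_k,\qquad |q_{k+1}-q_k|\le3\epsilon q_k.$$

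Set $\bar\chi_k=(1-\omega_k)\chi_k+\omega_k(1-\theta_k)\chi_v$, where the first term is absent for $k\ge m$. This is a convex combination of $\chi_k$, $\chi_v$ and $0$, with weight $q_k$ on $0$. Since $\theta_k\ge2\Sigma/b$,
$$g(\bar\chi_k)\le-(1-\omega_k)\Sigma-bq_k\le-\Sigma-bq_k/2. \tag{A2}$$

Direct substitution gives
$$d_k=(\omega_{k+1}-\omega_k)\tilde x_{k+1}+(q_{k+1}-q_k)x_v,\qquad e_0=\omega_0\tilde x_0+q_0x_v.$$
Here $x_m=Ax_{m-1}+Bu_{m-1}$, and the first term of $d_k$ is absent for $k\ge m$. Thus $\|d_k\|_P\le5\epsilon hrq_k$ and $\|e_0\|_P\le3hrq_0$.

By the choice of $\epsilon$, every $\beta\ge b/(2L)$ satisfies $a\beta+5\epsilon hr\le(1-\epsilon)\beta\le\gamma\beta$. Induction in (A1), with $\beta=b/(2L)$ and with $\beta=3hr$, gives
$$\|e_k\|_P\le\|e_0\|_P+\frac{bq_k}{2L},\qquad \|e_k\|_P\le3hrq_k. \tag{A3}$$
By (A2) and the first bound,
$$g(\chi_k')\le-\Sigma+3Lhr\gamma^m\theta_0\le-\Sigma+s,$$
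provided $c\ge\max\{6Lhr/b,\ 3Lh/2\}$. So $\chi'$ is feasible for $\mathcal P^{\Sigma-s}(x_0)$.

The second bound in (A3) gives $|\tilde\chi_k'|\le(1-\omega_k)|\tilde\chi_k|+4hr\omega_k\theta_k$. Since $\omega_N=1$, it also gives $\|\tilde x_N'\|_P\le4hr\theta_N$. By convexity of the square, the cost of $\chi'$ is at most
$$\sum_{k<m}l_k+16h^2r^2\sum_{k=0}^N\omega_k\theta_k^2.$$
Finally, $\omega_k\le\gamma^{-|k-j|}\omega_j$, so
$$\sum_{k=0}^N\omega_k\theta_k^2\le\frac{8N\Sigma^2}{b^2}+\frac1{4r^2}\sum_{j<m}\omega_jl_j\sum_{k\ge0}\gamma^{|k-j|}\le\frac{8N\Sigma^2}{b^2}+\frac{S_m}{2r^2(1-\gamma)}.$$
Enlarging $c$ completes the proof. ∎

*Proof of Lemma 2.* Let $\beta_k=2(\sigma_0-\sigma_k)/b\in[0,1]$ and $\bar\chi_k=(1-\beta_k)\chi_k$. By convexity and $\sigma_k\le b/2$,
$$g(\bar\chi_k)\le-\sigma_k-\beta_k(b-\sigma_k)\le-\sigma_0,\qquad |\bar\chi_k-\chi_k|\le2r\sigma_0/b.$$
Here $e_0=0$ and $d_k=(\beta_{k+1}-\beta_k)x_{k+1}$, so $\|d_k\|_P\le2hrs/b$. By (A1),
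$$|\chi'_k-\bar\chi_k|\le\frac{2hrs}{b(1-a)}.$$
Both claims follow from this bound and the Lipschitz continuity of $g$. ∎
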